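# The Discrete Maximum Principle for the Symmetric Interior Penalty Method and the Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the piecewise linear symmetric interior penalty method for the Laplacian preserves signs in two and three dimensions. With weakly imposed boundary conditions and a coercive penalty above an explicit bound, it fails on every simplicial mesh. With strongly imposed zero boundary values it succeeds, provided that the mesh is quasi-uniform, the conforming stiffness matrix is a uniformly connected M-matrix, and the penalty exceeds a threshold independent of the mesh size. Quasi-uniformity cannot be dropped, even for acute triangles. For the obstacle problem, the usual nodal constraints destroy the comparison principle. In the setting of the positive result, we restore it by imposing continuity and the obstacle at a suitable sparse set of vertices.

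## 1. Introduction

Much of the theory of the obstacle problem rests on order. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope, and let $a(u,v)=\int_\Omega\nabla u\cdot\nabla v$. Given a control $z\in L^2(\Omega)$ and an obstacle $g$, the state $u=S(z)$ solves
$$u\in\mathcal K:=\{v\in H^1_0(\Omega):v\ge g\},\qquad a(u,v-u)\ge(z,v-u)\quad\forall v\in\mathcal K .$$
The map $S$ is pointwise nondecreasing and convex. Comparison arguments underlie the classical maximum norm error estimates. Convexity of $S$ makes the control problem
$$\min_{z\in L^2(\Omega)}\Big\{F(z):=\tfrac12\|S(z)-u_d\|^2_{L^2(\widehat\Omega)}+\tfrac\nu2\|z\|^2_{L^2(\Omega)}\Big\},\qquad\widehat\Omega\subseteq\Omega,\ \nu>0,\tag{A}$$
convex when $u_d\le g$ [18].

Antil, Khandelwal and Rakhimov [1] discretize (A) by the symmetric interior penalty Galerkin (SIPG) method. They base their sharper estimates on a discrete maximum principle (DMP), and they attribute a loss of order for $\widehat\Omega=\Omega$ to the discontinuous Galerkin (DG) boundary conditions. This suggests our question. *What obstructs the maximum principle for SIPG: the discontinuities, the boundary condition, the mesh, or the constraints?*

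For conforming elements, the DMP under angle conditions is classical [6]; see [3] for a survey and [10, 11, 16] for meshes that violate these conditions. For interior penalty methods, Horváth and Mincsovics [15] treat one dimension, and Badia, Bonilla and Hierro [2] obtain a DMP by nonlinear stabilization. Chiba and Saito [5] prove a weak maximum principle in the plane. It bounds $|u_h|$ up to a constant but gives no sign, and they note that no DMP is known for the standard method beyond one dimension. The linear DG schemes with a DMP constructed or reviewed in the recent paper [13] are different methods. To our knowledge, neither a DMP uniform in $h$ nor a general impossibility result is known for SIPG when $d\ge2$.

Our results, all for piecewise linear elements, are the following.

- **The boundary condition is an obstruction on every mesh.** For every coercive penalty above an explicit bound, some nonnegative load produces a negative value (Theorem 3.1).
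- **The discontinuities are not an obstruction.** Consider quasi-uniform meshes with a sign and a connectivity condition (Assumption 4.1), and penalties above a threshold independent of $h$. Then the Green's function is positive outside the elements touching $\partial\Omega$. With strong boundary conditions it is nonnegative everywhere (Theorem 4.6), although the stiffness matrix has positive off-diagonal entries of the size of the penalty.
- **Grading is an obstruction.** There is a shape-regular family of acute meshes for which no such threshold exists (Theorem 5.1). Vertex quadrature in the penalty removes this obstruction on uniformly acute meshes with strong boundary conditions (Theorem 5.2).
- **The nodal constraints are an obstruction that can be removed.** The discrete solution map of [1] is neither monotone nor convex once some element avoids $\partial\Omega$ (Proposition 3.2). Under Assumption 4.1 and for large penalty, a variant with fewer constraints has both properties (Theorem 6.1).

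On a fixed mesh, SIPG tends to the conforming method as the penalty grows. This alone gives only a mesh-dependent threshold, and Theorem 5.1 shows that the dependence can be real. Our proof compares two decay rates. Eliminating the jumps produces a perturbation that decays at a fixed exponential rate, whereas positive conforming supersolutions vary more slowly than any exponential. The first fact is the decay of inverse band matrices [9], and we derive the second from Moser's logarithmic estimate [19]. A weak regular splitting [20] combines them. For other perturbations of M-matrices see [4, 17]. A similar competition between decay and grading governs the stability of the $L^2$-projection [8].

Section 2 fixes notation and Section 3 gives the negative results. Section 4 proves the DMP, Section 5 treats graded meshes, and Section 6 returns to (A).

## 2. Preliminaries and discretization

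Let $\mathcal T_h$ be a conforming simplicial mesh of $\Omega$ with largest element diameter $h$. Faces are denoted by $e$, their diameters by $h_e$, and the set of interior vertices by $\mathcal N_I$.

A *node* is a pair $(K,p)$ of an element and one of its vertices. Its basis function $\phi^K_p$ is the barycentric coordinate of $p$ on $K$, extended by zero. The usual hat function is $\phi_p=\sum_K\phi_p^K$. We set
$$\mathcal V_h=\operatorname{span}\{\phi^K_p\},\qquad\mathcal V_h^0=\operatorname{span}\{\phi^K_p:p\in\mathcal N_I\}.$$

On an interior face, $[\![v]\!]=v^+n^++v^-n^-$, $[\![\nabla v]\!]=\nabla v^+\cdot n^++\nabla v^-\cdot n^-$, and $\{\cdot\}$ is the average. On a boundary face, $[\![v]\!]=vn$ and $\{\nabla v\}=\nabla v$. The SIPG form is $\mathcal A=\mathcal B+\eta\mathcal J$, with $\eta>0$ and
$$\mathcal B(v,w)=\sum_K\int_K\nabla v\cdot\nabla w-\sum_e\int_e\big(\{\nabla v\}\cdot[\![w]\!]+\{\nabla w\}\cdot[\![v]\!]\big),\qquad\mathcal J(v,w)=\sum_e\frac1{h_e}\int_e[\![v]\!]\cdot[\![w]\!].$$
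We always assume that $\mathcal A$ is positive definite on the discrete space in use. Above a value of $\eta$ determined by shape regularity, it is uniformly coercive in the norm given by $\|v\|_h^2=\sum_K\|\nabla v\|^2_{L^2(K)}+\mathcal J(v,v)$.

**Lemma 2.1.**

(a) $\mathcal B(\phi^K_p,\phi^{K'}_q)=\mathcal J(\phi^K_p,\phi^{K'}_q)=0$ unless $p$ and $q$ lie in a common element.

(b) If $K$ has no face on $\partial\Omega$, then $\mathcal A(\phi^K_p,\phi^K_q)=\eta\mathcal J(\phi^K_p,\phi^K_q)>0$.

(c) If $y\in\mathcal V_h$ is continuous, then for all $v\in\mathcal V_h$,
$$\mathcal A(y,v)=\sum_{e\not\subset\partial\Omega}\int_e[\![\nabla y]\!]\{v\}+\sum_{e\subset\partial\Omega}\int_ey\Big(\frac\eta{h_e}v-\partial_nv\Big).\tag{2.1}$$

*Proof.* For $K\ne K'$, only a common face containing $p$ or $q$ contributes, which gives (a). For affine $v,w$ we have $\int_K\nabla v\cdot\nabla w=\int_{\partial K}w\,\partial_nv$. Hence the volume and face terms of $\mathcal B$ cancel in (b). Summing the same identity over the elements gives (c). ∎

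Let $u_D\in\mathcal V_h$ be continuous. The discrete Dirichlet problem seeks $u_h\in u_D+X$ with
$$\mathcal A(u_h,v)=(z,v)+\sum_{e\subset\partial\Omega}\int_eu_D\Big(\frac\eta{h_e}v-\partial_nv\Big)\qquad\forall v\in X.\tag{2.2}$$
The choice $X=\mathcal V_h$ gives the standard *weak* boundary condition, and $X=\mathcal V_h^0$ gives the *strong* one.

The Green's function $G_h(\cdot,y)\in X$ is defined by $\mathcal A(G_h(\cdot,y),v)=v(y)$ for all $v\in X$. Values on element boundaries may be taken from any adjacent element.

For $g\in C(\overline\Omega)$, the discrete state $S_h(z)$ of [1, 21] minimizes $\frac12\mathcal A(v,v)-(z,v)$ over those $v\in\mathcal V_h$ with $v|_K(p)\ge g(p)$ at every node.

## 3. Failure of the maximum principle

### 3.1. The weak boundary condition

Set
$$\eta_1:=(d+1)\max\big\{h_e\,\partial_{n_K}\phi^K_q|_e:\ K\in\mathcal T_h,\ e\subset\partial K,\ q\text{ a vertex of }e\big\}>0 .$$
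For $d=2$ this equals $3\cot\theta_{\min}$, where $\theta_{\min}$ is the smallest angle of the mesh. It is smaller than the uniform penalty that the bounds of [12] require for coercivity.

**Theorem 3.1.** Let $\mathcal T_h$ be any mesh, $X=\mathcal V_h$, $u_D=0$ and $\eta>\eta_1$. Let $(K_0,b)$ be any node with $b$ on the boundary of the convex hull of $\Omega$. Then there is $0\le z\in C_c^\infty(\Omega)$ with $u_h|_{K_0}(b)<0$.

*Proof.* Let $w\in\mathcal V_h$ satisfy $\mathcal A(w,v)=v|_{K_0}(b)$ for all $v\in\mathcal V_h$. Then $u_h|_{K_0}(b)=(z,w)$, so it suffices to rule out $w\ge0$. Suppose that $w\ge0$.

**Step 1: $w$ vanishes on some element.** Choose an affine $\ell\not\equiv0$ with $\ell\ge0$ on $\Omega$ and $\ell(b)=0$. By (2.1),
$$0=\mathcal A(w,\ell)=\sum_{e\subset\partial\Omega}\int_e\ell\Big(\frac\eta{h_e}w-\partial_nw\Big).$$
Consider a boundary face $e\subset\partial K$ with $\int_e\ell>0$, and expand its term in the nodal values of $w|_K$.

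The vertex opposite to $e$ has a positive coefficient, because its basis function vanishes on $e$ and has a negative normal derivative. For $q\in e$ we have $\int_e\ell\phi_q^K\ge\frac1{d+1}\int_e\ell$. Its coefficient is therefore at least
$$\Big(\frac\eta{(d+1)h_e}-\partial_n\phi^K_q\Big)\int_e\ell>0 .$$
The remaining boundary faces contribute nothing. Thus $w|_K=0$ for each such $K$. At least one exists, since $\partial\Omega$ is not contained in a hyperplane.

**Step 2: zeros spread.** Let $w|_K=0$. Testing with the indicator function $1_K$ gives
$$0\le\mathcal A(w,1_K)=\sum_{e=K\cap K'}\int_e\Big(\frac12\partial_{n_{K'}}w|_{K'}-\frac\eta{h_e}w|_{K'}\Big).$$
Every nodal value of every face neighbor $K'$ has a negative coefficient here. This is clear for the vertex opposite to $e$. For $q\in e$ the coefficient is $|e|\big(\frac12\partial_{n_{K'}}\phi_q^{K'}-\frac\eta{dh_e}\big)<0$. Hence $w$ vanishes on all face neighbors of $K$.

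Since $\Omega$ is connected, $w=0$. This contradicts $\mathcal A(w,1_{K_0})=1$. ∎

### 3.2. The nodal constraints

**Proposition 3.2.** Suppose that some element $K$ does not touch $\partial\Omega$. For every coercive penalty and every obstacle, there are $z,f\in L^2(\Omega)$ with $f\ge0$ such that, at a node of $K$,
$$S_h(z+f)<S_h(z)\qquad\text{and}\qquad S_h(z+f)+S_h(z-f)<2S_h(z).$$
The same holds with $\mathcal V_h^0$ in place of $\mathcal V_h$.

*Proof.* Index the nodal basis as $\psi_k$ and put $A_{kl}=\mathcal A(\psi_k,\psi_l)$. Let $i\neq j$ be nodes of $K$, so that $A_{ij}>0$ by Lemma 2.1(b).

A feasible $u$ equals $S_h(z)$ exactly when the multipliers $\mu_k=\mathcal A(u,\psi_k)-(z,\psi_k)$ are nonnegative and vanish wherever $u$ lies above the obstacle. Let $u$ exceed the obstacle by $1$ at $j$ and equal it at all other nodes of the space. Choose $z\in\mathcal V_h$ so that $\mu_i=\mu_j=0$ and $\mu_k=1$ otherwise.

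Take $f\ge0$ supported in $K$ and put $f_k=(f,\psi_k)$. If $f$ is concentrated near the vertex of $i$, then $f_j/f_i$ is small, so
$$y_i:=\frac{A_{jj}f_i-A_{ij}f_j}{A_{ii}A_{jj}-A_{ij}^2}>0,\qquad y_j:=\frac{A_{ii}f_j-A_{ij}f_i}{A_{ii}A_{jj}-A_{ij}^2}<0 .$$
After multiplying $f$ by a small positive number, the multiplier conditions give
$$S_h(z+f)=u+y_i\psi_i+y_j\psi_j,\qquad S_h(z-f)=u-(f_j/A_{jj})\psi_j .$$
Both claims follow at the node $j$. ∎

**Remark 3.3.** The DMP on sets of vertices, in the form applied in [1, Section 5.2], fails even on equilateral meshes. Let $p$ be surrounded by six equilateral triangles that do not touch $\partial\Omega$, and let $q\neq p$ be a vertex of one of them, $K$. Choose $v'\in\operatorname{span}\{\phi_p^{K'}\}$ so that $v=v'-\phi_q^K$ satisfies $\mathcal A(v,\phi_p^{K'})=0$ for all six $K'$.

Lemma 2.1(b) gives $v'\ne0$. By (2.1), $\mathcal A(\phi_p,\phi_q^K)=0$ and $\mathcal A(\phi_p,\phi_p^{K'})=1/\sqrt3$, so the six values of $v'$ sum to zero. Thus $v$ is discrete harmonic at $p$ and nonpositive at all other vertices, yet it takes a positive value at $p$. This concerns the argument in [1]; it does not decide whether the error estimates stated there hold.

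## 4. The maximum principle for large penalty

### 4.1. Assumptions

For use in Section 6, we allow a set $\mathcal Z\subset\mathcal N_I$ of vertices at which functions must vanish. For the DMP itself, $\mathcal Z=\emptyset$. The vertices in $\mathcal F=\mathcal N_I\setminus\mathcal Z$ are called *free*. Put
$$L_{pq}=h^{2-d}a(\phi_p,\phi_q),\qquad\varrho(p,q)=|p-q|/h .$$

**Assumption 4.1.** There are $c_0>0$ and $N\ge2$ with the following properties. Here an edge $pq$ is called *strong* if $L_{pq}\le-c_0$.

1. Every element contains a ball of radius $c_0h$.
2. $L_{pq}\le0$ for $p\in\mathcal N_I$ and $q\ne p$.
3. $\mathcal F\ne\emptyset$, and any two interior vertices $p\neq q$ are joined by a path of at most $\varrho(p,q)/c_0$ strong edges whose intermediate vertices are free.
4. The points of $\mathcal Z$ have distance at least $Nh$ from each other and from $\partial\Omega$.

**Example 4.2.** Conditions 1–3 hold, with $c_0$ independent of $h$, $N$ and any $\mathcal Z$ satisfying condition 4, for the following families once $\mathcal F\neq\emptyset$.

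(i) *Standard Friedrichs–Keller or Kuhn triangulations of a square or cube.* Here $L$ is a multiple of the five- or seven-point matrix.

(ii) *Quasi-uniform, uniformly acute meshes in which every interior face has an interior vertex.* All edges are strong. Join $p$ to $q$ by a chain of $O(\varrho(p,q))$ face-adjacent elements and pick an interior vertex on each common face. A vertex of $\mathcal Z$ can be bypassed along the boundary of its patch. In this family every element has an interior vertex, and every boundary vertex has a strong edge to an interior one.

In this section and in Appendix A, the constants $c,C$ depend only on $\Omega$ and $c_0$. We let $X$ be the subspace of $\mathcal V_h$, or of $\mathcal V_h^0$, whose nodal values vanish on $\mathcal Z$.

### 4.2. Elimination of the jumps

For $p\in\mathcal F$, let $W_p$ consist of the functions in $\operatorname{span}\{\phi_p^K:K\ni p\}$ whose nodal values sum to zero. For a boundary vertex under the weak boundary condition, let $W_p$ be the whole span. In all other cases put $W_p=\{0\}$. Then
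$$X=\operatorname{span}\{\phi_p:p\in\mathcal F\}\oplus W,\qquad W=\bigoplus_pW_p .$$
Give each $W_p$ a basis whose vectors of nodal values are orthonormal. For basis functions $\alpha,\beta$, let $\varrho(\alpha,\beta)$ refer to their vertices.

From now on, $L$ denotes the matrix $(L_{pq})_{p,q\in\mathcal F}$. The matrix of $h^{2-d}\mathcal A$ on $X$ is
$$\begin{pmatrix}L&B^\top\\B&D\end{pmatrix},\qquad D=\eta J+B_0,$$
where $J$ and $B_0$ come from $\mathcal J$ and $\mathcal B$. The matrices $L,B,B_0,J$ do not depend on $\eta$. Their entries are bounded by $C$ and vanish when $\varrho>1$.

**Lemma 4.3.** There is $\tau=\tau(c_0,d)>0$ such that, for $\eta\ge C$,
$$|(D^{-1})_{\alpha\beta}|\le C\eta^{-1}e^{-2\tau\varrho(\alpha,\beta)}.\tag{4.1}$$

*Proof.* The quantity $h^{2-d}\mathcal J(w,w)$ is equivalent to the sum of the squared jumps of $w$ at the vertices of all faces. The boundedly many elements around a vertex $p$ are connected through faces containing $p$. If $p\in\partial\Omega$, some boundary face contains $p$ as well. Hence the jumps at $p$ control all nodal values in $W_p$, and $J\ge cI$.

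For large $\eta$, the spectrum of $D$ therefore lies in $[c_1\eta,c_2\eta]$ with $0<c_1<c_2$. Write
$$D^{-1}=(c_2\eta)^{-1}\sum_{k\ge0}\big(I-D/(c_2\eta)\big)^k .$$
The $k$th power has norm at most $e^{-2\tau k}$, where $e^{-2\tau}:=1-c_1/c_2$. Its $(\alpha,\beta)$ entry vanishes for $k<\varrho(\alpha,\beta)$. ∎

This rate $\tau$ does not improve as $\eta\to\infty$. We therefore need to know that conforming supersolutions vary more slowly. The next lemma is proved in Appendix A.

**Lemma 4.4.** Let $0<\varepsilon\le1$, and let $U\in\mathbb R^{\mathcal F}$ be positive with $(L+\varepsilon I)U\ge0$ componentwise. Then
$$|\log U_p-\log U_q|\le C\varrho(p,q)^{1/2}+C(\varepsilon+1/N)^{1/2}\varrho(p,q).$$

Fix $\varepsilon$ and $N_*\ge2$ so that $C(\varepsilon+1/N_*)^{1/2}\le\tau/2$. Assume $N\ge N_*$, which is no restriction when $\mathcal Z=\emptyset$. Every such $U$ then satisfies
$$U_q\le Ce^{\tau\varrho(p,q)}U_p\qquad\forall p,q\in\mathcal F.\tag{4.2}$$
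Quasi-uniformity also gives
$$\sum_{q\in\mathcal F}e^{-\tau\varrho(p,q)}\le C.\tag{4.3}$$

### 4.3. Positivity

Let $\Lambda\ge1$. A linear functional $\Phi$ on $\mathcal V_h$ is *$\Lambda$-admissible* if, for some $p\in\mathcal F$:

- $\Phi(\phi_p)>0$, and $\Phi(\phi_q)\ge0$ for all $q\in\mathcal F$;
- $|\Phi(\phi_r^K)|\le\Lambda\Phi(\phi_p)$ for all nodes, and $\Phi(\phi_r^K)=0$ if $\varrho(p,r)>2$.

Let $u_\Phi\in X$ solve $\mathcal A(u_\Phi,v)=\Phi(v)$ for all $v\in X$.

**Proposition 4.5.** Let Assumption 4.1 hold with $N\ge N_*$. There is $C_*=C_*(\Omega,c_0)$ such that $\Phi'(u_\Phi)>0$ whenever $\Phi$ is $\Lambda$-admissible, $\Phi'$ is $\Lambda'$-admissible and $\eta\ge C_*\Lambda\Lambda'$.

*Proof.* Inequalities between matrices and vectors are entrywise in this proof.

**Step 1: the Schur complement.** Put $R=B^\top D^{-1}B$ and $T=(L+\varepsilon I)^{-1}$. The matrix $L+\varepsilon I$ is irreducible and positive definite, with nonpositive off-diagonal entries. Hence $T>0$, and its rows and columns satisfy (4.2).

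By (4.1), $|R_{qp}|\le C\eta^{-1}e^{-2\tau\varrho(p,q)}$. With (4.2) and (4.3) this yields
$$|(TR)_{rp}|\le C\eta^{-1}T_{rp}\sum_qe^{-\tau\varrho(p,q)}\le C\eta^{-1}T_{rp}.$$
Thus $Q:=T(\varepsilon I+R)\ge0$ for $\eta\ge C/\varepsilon$.

Both $\varepsilon I+R$ and the Schur complement
$$L-R=(L+\varepsilon I)-(\varepsilon I+R)$$
are symmetric positive definite. The eigenvalues of $Q$ therefore lie in $(0,1)$, and
$$\Gamma:=(L-R)^{-1}=\sum_{k\ge0}Q^kT\ \ge\ T>0 .$$
Each row of $\Gamma$ is a nonnegative combination of rows of $T$, so it satisfies (4.2). By symmetry, so does each column. Since $\Gamma_{pp}\ge T_{pp}\ge(L_{pp}+\varepsilon)^{-1}\ge c$, we also have
$$\Gamma_{pq}\ge ce^{-\tau\varrho(p,q)}.\tag{4.4}$$

**Step 2: the functionals.** Let $p,p'$ be the vertices associated with $\Phi,\Phi'$, and normalize $\Phi(\phi_p)=\Phi'(\phi_{p'})=1$. Let $f$ and $k$ list the values of $\Phi$ on the free hat functions and on the basis of $W$, and put $m=B^\top D^{-1}k$. Define $f',k',m'$ in the same way. Block elimination gives
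$$h^{d-2}\Phi'(u_\Phi)=(f'-m')^\top\Gamma(f-m)+k'^\top D^{-1}k.\tag{4.5}$$

By (4.1), $|m_q|\le C\Lambda\eta^{-1}e^{-2\tau\varrho(p,q)}$. Since $f\ge0$ and $f_p=1$, (4.2) and (4.3) give, for large $C_*$,
$$|(\Gamma m)_r|\le C\Lambda\eta^{-1}\Gamma_{rp}\le\tfrac12(\Gamma f)_r .$$
Hence $U:=\Gamma(f-m)$ lies between $\frac12\Gamma f$ and $\frac32\Gamma f$. It is positive and satisfies (4.2) with a larger constant. The same estimate then gives $|m'^\top U|\le\frac12U_{p'}$.

The first term of (4.5) is thus at least $\frac12U_{p'}\ge\frac14\Gamma_{p'p}$. Using (4.4) for it and (4.1) for the second term, we find
$$h^{d-2}\Phi'(u_\Phi)\ge ce^{-\tau\varrho(p,p')}-C\Lambda\Lambda'\eta^{-1}e^{-2\tau\varrho(p,p')}>0$$
for large $C_*$. ∎

Let $\theta=\sum_{p\in\mathcal N_I}\phi_p$. This function equals $1$ at every interior vertex and on every element that does not touch $\partial\Omega$.

**Theorem 4.6 (Discrete maximum principle).** Let Assumption 4.1 hold with $\mathcal Z=\emptyset$. There is $\eta_*=\eta_*(\Omega,c_0)$, independent of $h$, such that the following holds for (2.2) when $\eta\ge\eta_*$.

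(a) *Strong boundary condition.* If $z\ge0$ and $u_D=0$, then $u_h\ge0$ in $\Omega$. If every boundary vertex has a strong edge to an interior vertex, then for every $u_D$,
$$z\ge0\quad\Longrightarrow\quad u_h\ge\min_{\partial\Omega}u_D\ \text{ in }\Omega .$$

(b) *Weak boundary condition.* $G_h(x,y)>0$ whenever $\theta(x)\theta(y)\ge\eta_*/\eta$.

(c) *Weak boundary condition, discrete loads.* Suppose that every element has an interior vertex, $u_D=0$ and $0\le z\in\mathcal V_h$. Then all element means of $u_h$, and all its values at interior vertices, are nonnegative.

*Proof.* (a) Evaluation at a node with an interior vertex is $1$-admissible. By Proposition 4.5, the nodal stiffness matrix on $\mathcal V_h^0$ has a positive inverse. This proves the first claim.

For a vertex $r\notin\mathcal F$, put
$$\Phi_r(v)=-\sum_{e\not\subset\partial\Omega}\int_e[\![\nabla\phi_r]\!]\{v\}.\tag{4.6}$$
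Then $\Phi_r(\phi_q)=-h^{d-2}L_{rq}\ge0$ for $q\in\mathcal F$. The values $\Phi_r(\phi_s^K)$ are bounded by $Ch^{d-2}$ and vanish for $\varrho(r,s)>1$. So $\Phi_r$ is $C$-admissible if $r$ has a strong edge to a free vertex.

By (2.1), constants solve (2.2) with $z=0$, so we may assume $\min_{\partial\Omega}u_D=0$. Again by (2.1), the function $u_h-\sum_{b\in\partial\Omega}u_D(b)\phi_b$ solves the problem in $\mathcal V_h^0$ with right-hand side $(z,\cdot)+\sum_bu_D(b)\Phi_b$. Its nodal values are nonnegative by Proposition 4.5.

(b) Evaluation at $x$ is admissible with $\Lambda=(d+1)/\theta(x)$.

(c) The load is a nonnegative combination of the functionals $v\mapsto(\phi_r^K,v)$, which are $2$-admissible. Element means are $1$-admissible. ∎

## 5. Graded meshes

The conforming DMP needs no quasi-uniformity. For SIPG the situation is different.

**Theorem 5.1.** There are a convex quadrilateral $\Omega$, triangulations $\mathcal T^n$ of $\Omega$ made of finitely many shapes of acute triangles, and constants $\eta_2,C$ with the following property. For every $\eta\ge\eta_2$ and $n\ge C\log\eta$, the Green's function on $\mathcal T^n$ with the strong boundary condition takes negative values.

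*Proof.* **Step 1: the meshes.** Let $t>1$ be close to $1$, let $\delta>0$ be small, and put
$$\lambda=1-2\delta,\qquad p_k=\lambda^k(1,0),\qquad b_k^\pm=\lambda^k(1-\delta,\pm t\delta).$$
Let $\Omega$ have the vertices $0,b_0^-,p_0,b_0^+$. Move $b_n^\pm$ along $\partial\Omega$ to the abscissa $\lambda^n(1-t^{3/2}\delta)$. The mesh consists of the triangles
$$K_k^\pm=p_kp_{k+1}b_k^\pm\ \ (0\le k<n),\qquad M_k^\pm=p_kb_{k-1}^\pm b_k^\pm\ \ (1\le k\le n),$$
the triangle $p_nb_n^+b_n^-$, and the tip $0\,b_n^+b_n^-$. Its interior vertices are $p_1,\dots,p_n$.

The tip is an acute isosceles triangle on which $\mathcal V_h^0$ vanishes. As $\delta\to0$, the other shapes tend to triangles with one vertex at the origin and the remaining two at
$$(\pm1,t),\qquad\text{or}\quad(1,t),\ (-t^{3/2},t),\qquad\text{or}\quad(-t^{3/2},\pm t).$$
These are acute, and they stay nondegenerate as $t\downarrow1$. Reflection in the horizontal axis splits $\mathcal V_h^0$ into $\mathcal A$-orthogonal even and odd parts.

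**Step 2: even functions decay quickly.** Even functions have no jumps across the axis, and every other edge has at most one interior endpoint. So $\mathcal J$ does not couple different vertices on the even part.

Use the splitting of Section 4.2 on the even part, with the basis of $W$ multiplied by $\eta^{-1/2}$. The matrix of $\mathcal A$ is block tridiagonal in $k$ and equals $\operatorname{diag}(L,J)+O(\eta^{-1/2})$. Here $L_{kk}\ge c$, $J\ge cI$, and $L_{k,k+1}=-(t^2-1)/(2t)$.

Thus the diagonal blocks have bounded inverses, and the other blocks have norm $O(t-1+\eta^{-1/2})$. Fix $t$, then $\delta$, then $\eta_2$, so that the Neumann series about the block diagonal has ratio at most $1/20$. For nodes $i$ at $p_k$ and $j$ at $p_l$, with $\bar j$ the mirror image of $j$, we obtain
$$|G_h(i,j)+G_h(i,\bar j)|\le C\,20^{-|k-l|}.$$
Suppose now that $G_h\ge0$. Then
$$|G_h(i,j)|\le C\,20^{-|k-l|}.\tag{5.1}$$

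**Step 3: odd functions do not.** Let an odd $v$ take the values $\alpha_k,\beta_k,\gamma_k$ at $p_k$ on $K_{k-1}^+,M_k^+,K_k^+$. If $v$ vanishes near both ends of the mesh, then
$$\tfrac32\mathcal J(v,v)=\sum_k\Big((\alpha_k-\beta_k)^2+(\beta_k-\gamma_k)^2+2\big(\gamma_k^2+\gamma_k\alpha_{k+1}+\alpha_{k+1}^2\big)\Big).$$
In two dimensions $\mathcal A$ is invariant under dilation, so the equations at $p_k$ do not depend on $k$ for $2\le k\le n-2$. The sequence $(\alpha_k,\beta_k,\gamma_k)^\top=\xi^kY$ solves the homogeneous equations if $Y$ lies in the kernel of a real matrix of the form
$$\begin{pmatrix}3&-1&\xi^{-1}\\-1&2&-1\\\xi&-1&3\end{pmatrix}+O(\eta^{-1}),\qquad-10\le\xi\le-9.$$
Its determinant is $10+\xi+\xi^{-1}+O(\eta^{-1})$. After increasing $\eta_2$, this changes sign on $[-10,-9]$. Fix a root $\xi$ and a unit kernel vector $Y$.

Let $k_0=\lfloor n/2\rfloor$ and $m=k_0-3$. Let $v$ be odd, with values $\xi^{k-k_0}Y$ for $|k-k_0|\le m$ and zero otherwise. Its nodal residuals $\mathcal A(v,\phi^K_{p_k})$ vanish unless $|k-k_0|\in\{m,m+1\}$, where they are $O(\eta10^m)$. Representing $v$ at $p_{k_0}$ by the Green's function and using (5.1) gives
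$$1\le C\eta\,2^{-m}.$$
This is false for $n\ge C\log\eta$ with a suitable $C$. ∎

The slow mode arises because the exactly integrated penalty couples the vertices of a face. Vertex quadrature removes this coupling.

**Theorem 5.2.** Replace $\mathcal J$ by
$$\sum_e\frac{|e|}{d\,h_e}\sum_{p\text{ vertex of }e}[\![v]\!](p)\cdot[\![w]\!](p).$$
Suppose that each $K$ contains a ball of radius $c_0\operatorname{diam}K$, and that $a(\phi_p,\phi_q)\le-c_0|p-q|^{d-2}$ for every edge joining two interior vertices. Then the Green's function with the strong boundary condition is nonnegative for all $\eta$ above a threshold depending only on $c_0$ and $d$.

*Proof.* Let $\varrho$ now be the distance in the edge graph on $\mathcal N_I$. Lemma 2.1(a) remains valid, so the components of this graph decouple and we may treat them separately.

In Section 4.2, omit the factor $h^{2-d}$ and instead multiply the basis functions at $p$ by $h_p^{1-d/2}$, where $h_p$ is the diameter of the patch of $p$. The matrices again have bounded entries, and $L_{pq}\le-c$ for neighbors. Moreover, $J\ge cI$ is now block diagonal. Expanding $(\eta J+B_0)^{-1}$ about $\eta J$ gives, for large $\eta$,
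$$|(D^{-1})_{\alpha\beta}|\le C\eta^{-1}(C/\eta)^{\varrho(\alpha,\beta)}.$$

Take $\varepsilon=1$. If $U>0$ and $(L+I)U\ge0$, then row $p$ gives $U_q\le C_1U_p$ for each neighbor $q$. Enlarge $C_1$ so that it also bounds the vertex degrees, and put $e^\tau=2C_1$. Then (4.2) and (4.3) hold, and (4.1) holds for large $\eta$. With these three estimates, the proof of Proposition 4.5 applies unchanged to nodal evaluations. ∎

## 6. The obstacle problem and its optimal control

Proposition 3.2 exploits constraints at neighboring nodes, so we separate the constraints. Let $\mathcal V_h^{\mathcal Z}$ consist of the functions in $\mathcal V_h^0$ that are single-valued at each vertex of $\mathcal Z$. They may be discontinuous at all other interior vertices. With the exactly integrated penalty, define
$$S_h^{\mathcal Z}(z,g)=\operatorname*{argmin}\Big\{\tfrac12\mathcal A(v,v)-(z,v):\ v\in\mathcal V_h^{\mathcal Z},\ v(r)\ge g(r)\ \ \forall r\in\mathcal Z\Big\}.$$

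### 6.1. The comparison principle

**Theorem 6.1.** Let Assumption 4.1 hold with $N\ge N_*$. For $\eta$ above a threshold depending only on $\Omega$ and $c_0$, the map $(z,g)\mapsto S_h^{\mathcal Z}(z,g)$ is nondecreasing and convex at every point of $\Omega$.

*Proof.* Let $X\subset\mathcal V_h^0$ be the functions vanishing on $\mathcal Z$. For $r\in\mathcal Z$, the functional $\Phi_r$ of (4.6) equals $-\mathcal A(\phi_r,\cdot)$, and it is $C$-admissible by condition 3.

The function $H_r=\phi_r+u_{\Phi_r}$ is $\mathcal A$-orthogonal to $X$ and satisfies $H_r(s)=\delta_{rs}$ on $\mathcal Z$. Proposition 4.5 gives $H_r\ge0$. For $r\ne s$ it also gives
$$\Xi_{rs}:=\mathcal A(H_r,H_s)=\mathcal A(H_r,\phi_s)=h^{d-2}L_{rs}-\Phi_s(u_{\Phi_r})\le0 .$$

By orthogonality,
$$S_h^{\mathcal Z}(z,g)=u_{(z,\cdot)}+\sum_{r\in\mathcal Z}x_rH_r,$$
where $x$ minimizes $\frac12x^\top\Xi x-b^\top x$ subject to $x\ge g|_{\mathcal Z}$, with $b_r=(z,H_r)$. The first term is linear in $z$, and it is nondecreasing by Proposition 4.5. The same is true of $b$.

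For $x$ we use the classical least element property [7]. Let $y\ge g|_{\mathcal Z}$ and $\Xi y\ge b$, and put $\sigma=(x-y)^+$. Where $\sigma_r>0$, the constraint on $x_r$ is inactive, so $(\Xi x)_r=b_r$. The signs of the entries of $\Xi$ give
$$\sigma^\top\Xi\sigma\le\sigma^\top\Xi(x-y)\le0,$$
and hence $x\le y$. Thus $x$ is the least element of $\{y:y\ge g|_{\mathcal Z},\ \Xi y\ge b\}$.

Taking for $y$ the solution for larger data proves monotonicity. Taking a convex combination of solutions proves convexity. ∎

### 6.2. Error estimates for the state and control

Dropping constraints costs no order in the energy norm. In addition to the hypotheses of Theorem 6.1, assume that:

- $\Omega$ is convex, $g\in H^2(\Omega)$, and $g\le0$ on $\partial\Omega$;
- every point of $\Omega$ lies within $(N+1)h$ of $\mathcal Z\cup\partial\Omega$.

The second condition holds if $\mathcal Z$ is maximal subject to condition 4. Constants may now depend on $N$ and $\eta$, which are fixed.

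**Proposition 6.2.** Under these assumptions,
$$\|S(z)-S_h^{\mathcal Z}(z,g)\|_h\le Ch\big(\|z\|_{L^2(\Omega)}+\|g\|_{H^2(\Omega)}\big).$$

*Proof.* We adapt the standard argument used in [21]. Put $u=S(z)$, $w=u-g$ and $\zeta=-\Delta u-z$. By the classical regularity theory, $\zeta\ge0$, $\zeta w=0$, and
$$\|u\|_{H^2}+\|\zeta\|_{L^2}\le C(\|z\|_{L^2}+\|g\|_{H^2}).$$
The nodal interpolant $I_hu$ is feasible. For $v=I_hu-S_h^{\mathcal Z}(z,g)$, consistency and the discrete variational inequality give
$$c\|v\|_h^2\le\mathcal A(I_hu-u,v)+(\zeta,v)\le Ch|u|_{H^2}\|v\|_h+(\zeta,v).\tag{6.1}$$

Let $w(x)=0$, and put $B_x=\Omega\cap B(x,Ch)$. We claim that
$$v(x)\le Ch^{1-d/2}\|v\|_{h,B_x}+Ch^{2-d/2}|w|_{H^2(B_x)},\tag{6.2}$$
where the local norm sums over the elements and faces meeting $B_x$. By scaling along a chain of elements, the first term bounds the oscillation of $v$ within distance $(N+2)h$ of $x$.

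If $x$ is within $(N+1)h$ of $\partial\Omega$, this proves (6.2), because $v$ vanishes on $\partial\Omega$. Otherwise some $r\in\mathcal Z$ lies within that distance of $x$, and $2x-r\in\Omega$. The constraint at $r$, the inequality $w\ge0$ and the Bramble–Hilbert lemma give
$$v(r)\le w(r)\le w(r)-2w(x)+w(2x-r)\le Ch^{2-d/2}|w|_{H^2(B_x)}.$$
So (6.2) holds in this case too.

Multiply (6.2) by $\zeta(x)$ and integrate. The Cauchy–Schwarz inequality and Fubini's theorem yield
$$(\zeta,v)\le C\|\zeta\|_{L^2}\big(h\|v\|_h+h^2|w|_{H^2}\big).$$
Insert this into (6.1) and add the interpolation error. ∎

If $u_d\le g$, then $S(z)-u_d=(S(z)-u_d)^+$. We may therefore discretize (A) by
$$F_h(z)=\tfrac12\big\|(S_h^{\mathcal Z}(z,g)-u_d)^+\big\|^2_{L^2(\widehat\Omega)}+\tfrac\nu2\|z\|^2_{L^2(\Omega)}.$$

**Corollary 6.3.** Under the same assumptions, let $u_d\in L^2(\widehat\Omega)$ satisfy $u_d\le g$, and let $\tilde z$ solve (A). Then $F_h$ is strongly convex. Its only local minimizer $\tilde z_h$ satisfies $\|\tilde z-\tilde z_h\|_{L^2(\Omega)}\le Ch^{1/2}$, with $C$ independent of $h$.

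*Proof.* The function $s\mapsto(s^+)^2$ is convex and nondecreasing. By Theorem 6.1, $F_h-\frac\nu2\|\cdot\|^2_{L^2}$ is therefore convex. The inequality $F_h(\tilde z_h)\le F_h(0)$ bounds $\tilde z_h$ uniformly.

Proposition 6.2 and the broken Poincaré inequality give $|F-F_h|\le Ch$ on bounded sets. Hence
$$\tfrac\nu2\|\tilde z-\tilde z_h\|^2_{L^2}\le F_h(\tilde z)-F_h(\tilde z_h)\le F(\tilde z)-F(\tilde z_h)+Ch\le Ch.\qquad∎$$

This is the order stated in [1] for global matching. The gain here is that the discrete problem inherits the convexity of (A).

## 7. Conclusions

The piecewise linear SIPG form satisfies an exact maximum principle under Assumption 4.1, with strong boundary conditions and a penalty threshold independent of $h$. Weak boundary conditions, mesh grading and obstacle constraints at all nodes can each destroy positivity or comparison, and each has a remedy under the hypotheses stated above. We have not computed numerical values for $\eta_*$ and $N_*$, and we have not treated higher degrees or hanging nodes.

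## Appendix A. Proof of Lemma 4.4

**Step 1: a logarithmic estimate.** Put $c_{pq}=-L_{pq}\ge0$ for $p\in\mathcal F$ and $q\ne p$. Since the hat functions sum to one,
$$(LU)_p=\sum_{q\in\mathcal F\setminus\{p\}}c_{pq}(U_p-U_q)+\kappa_pU_p,\qquad\kappa_p=\sum_{q\notin\mathcal F}c_{pq}\le C .$$
Fix $x\in\overline\Omega$ and $M\ge1$, and let
$$\chi_p=\min\{1,(2-|p-x|/(Mh))^+\}.$$
Multiply $((L+\varepsilon I)U)_p\ge0$ by $\chi_p^2/U_p$ and sum over $p\in\mathcal F$. On each edge use the identity
$$(U_p-U_q)\Big(\frac{\chi_p^2}{U_p}-\frac{\chi_q^2}{U_q}\Big)=(\chi_p-\chi_q)^2-\Big(\chi_p\sqrt{U_q/U_p}-\chi_q\sqrt{U_p/U_q}\Big)^2 .$$
If $\chi_p=\chi_q=1$, the last square is at least $(\log U_p-\log U_q)^2$.

Let $E(x,M)$ be the sum of $(\log U_p-\log U_q)^2$ over the strong edges whose endpoints are free and lie in $B(x,Mh)$. We obtain
$$c_0E(x,M)\le CM^{d-2}+\sum_p(\kappa_p+\varepsilon)\chi_p^2 .$$

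We have $\kappa_p=0$ unless $p$ is within $h$ of $\partial\Omega\cup\mathcal Z$. The boundary lies in finitely many hyperplanes, so it accounts for at most $CM^{d-1}$ such vertices in $B(x,2Mh)$. By condition 4, $\mathcal Z$ accounts for at most $C(1+M/N)^d$. With $\gamma=\varepsilon+1/N$, it follows that
$$E(x,M)\le CM^d(M^{-1}+\gamma).\tag{A.1}$$

**Step 2: interpolation.** Every vertex $r$ has a free vertex $\hat r$ within distance $Ch$. For small $h$, this follows from the Lipschitz property of $\Omega$ and the fact that each vertex of $\mathcal Z$ has a free neighbor. Otherwise it follows from $\mathcal F\ne\emptyset$. Take $\hat r=r$ when $r$ is free.

Let $\psi$ be the continuous piecewise linear function with $\psi(r)=\log U_{\hat r}$. If $r,r'$ belong to one element, condition 3 joins $\hat r$ to $\hat r'$ by at most $C$ strong edges through free vertices. Hence (A.1) gives $|\nabla\psi|\le C/h$ and
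$$\int_{\Omega\cap B(x,s)}|\nabla\psi|^2\le Cs^dh^{-2}(h/s+\gamma).$$
This follows from (A.1) for $s\ge h$ and from the pointwise bound for $s<h$. By the Cauchy–Schwarz inequality,
$$s^{1-d}\int_{\Omega\cap B(x,s)}|\nabla\psi|\le C\big((s/h)^{1/2}+\gamma^{1/2}s/h\big)\qquad\forall s>0.\tag{A.2}$$

**Step 3: Morrey's argument.** On a bounded Lipschitz domain, Lipschitz functions satisfy the standard potential estimate
$$|\psi(p)-\psi(q)|\le C\sum_{x\in\{p,q\}}\int_{\Omega\cap B(x,C|p-q|)}\frac{|\nabla\psi(y)|}{|x-y|^{d-1}}\,dy,$$
obtained by applying [14, Lemma 7.16] in Lipschitz charts. Split each integral into dyadic annuli and apply (A.2). The two geometric series sum to at most $C\varrho(p,q)^{1/2}+C\gamma^{1/2}\varrho(p,q)$. ∎

## References

1. H. Antil, R. Khandelwal, U. Rakhimov, *A discontinuous Galerkin method for optimal control of the obstacle problem*, arXiv:2312.12582.
2. S. Badia, J. Bonilla, A. Hierro, *Differentiable monotonicity-preserving schemes for discontinuous Galerkin methods on arbitrary meshes*, Comput. Methods Appl. Mech. Engrg. 320 (2017); see also S. Badia, A. Hierro, *On discrete maximum principles for discontinuous Galerkin methods*, ibid. 286 (2015).
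3. G. R. Barrenechea, V. John, P. Knobloch, *Finite element methods respecting the discrete maximum principle for convection-diffusion equations*, SIAM Rev. 66 (2024).
4. F. Bouchon, *Monotonicity of some perturbations of irreducibly diagonally dominant M-matrices*, Numer. Math. 105 (2007).
5. Y. Chiba, N. Saito, *Weak discrete maximum principle and $L^\infty$ analysis of the DG method for the Poisson equation on a polygonal domain*, arXiv:1812.00610.
6. P. G. Ciarlet, P.-A. Raviart, *Maximum principle and uniform convergence for the finite element method*, Comput. Methods Appl. Mech. Engrg. 2 (1973).
7. R. W. Cottle, A. F. Veinott, *Polyhedral sets having a least element*, Math. Programming 3 (1972).
8. M. Crouzeix, V. Thomée, *The stability in $L_p$ and $W^1_p$ of the $L_2$-projection onto finite element function spaces*, Math. Comp. 48 (1987).
9. S. Demko, W. F. Moss, P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp. 43 (1984).
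10. A. Drăgănescu, T. F. Dupont, L. R. Scott, *Failure of the discrete maximum principle for an elliptic finite element problem*, Math. Comp. 74 (2005).
11. A. Drăgănescu, L. R. Scott, *Sufficient conditions for strong discrete maximum principles in finite element solutions of linear and semilinear elliptic equations*, arXiv:2509.00932.
12. Y. Epshteyn, B. Rivière, *Estimation of penalty parameters for symmetric interior penalty Galerkin methods*, J. Comput. Appl. Math. 206 (2007).
13. M. S. Fabien, *Bound-preserving weakly penalized discontinuous Galerkin method for elliptic problems*, arXiv:2612.31752.
14. D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.
15. T. L. Horváth, M. E. Mincsovics, *Discrete maximum principle for interior penalty discontinuous Galerkin methods*, Cent. Eur. J. Math. 11 (2013).
16. D. Leykekhman, M. Pruitt, *On the positivity of discrete harmonic functions and the discrete Harnack inequality for piecewise linear finite elements*, Math. Comp. 86 (2017).
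17. J. Lorenz, *Zur Inversmonotonie diskreter Probleme*, Numer. Math. 27 (1977).
18. F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal. 22 (1976).
19. J. Moser, *On Harnack's theorem for elliptic differential equations*, Comm. Pure Appl. Math. 14 (1961).
20. J. M. Ortega, W. C. Rheinboldt, *Monotone iterations for nonlinear equations with application to Gauss–Seidel methods*, SIAM J. Numer. Anal. 4 (1967).
21. F. Wang, W. Han, X.-L. Cheng, *Discontinuous Galerkin methods for solving elliptic variational inequalities*, SIAM J. Numer. Anal. 48 (2010).
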